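# THE MINIMAX $L_1$-NORM RATE FOR DATA-BASED HISTOGRAMS WITH MANY CONVEX CELLS IN SIX OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a density on the $d$-dimensional unit cube be constant on the cells of an unknown partition into at most $k$ convex sets. We show that for $d\ge6$, $n$ large and $n^{0.99}\le k\le n/(\log n)^5$, the minimax $L_1$ risk from $n$ observations has exact order $(k/n)^{2/(d+1)}$. A data-based histogram attains this order. The rate $\sqrt{k/n}$ of rectangular histograms is therefore out of reach for every estimator. The lower bound comes from a construction of convex partitions in which a fixed proportion of the cells are curved in all directions and can be deformed independently. For $d\ge4$, $n$ large and $\sqrt n\le k\le n$ we prove the weaker lower bound $(k/n)^{2/d}$.

*AMS Subject Classification.* Primary 62G07; Secondary 62C20, 52C22.

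*Key Words:* Data-based histogram, convex partition, minimax rate.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,\dots,X_n$ be independent observations from a distribution $\mu$ with density $f$ on $[0,1]^d$, and let $\mu_n$ be their empirical distribution. A *convex partition* is a finite family of convex polytopes, called cells, which cover the cube and have nonempty, pairwise disjoint interiors. A convex partition $K_n$ chosen from the sample defines the data-based histogram and its error,

$$f_n(x)=\frac{\mu_n(B)}{|B|}\quad(x\in B\in K_n),\qquad \Delta_n=\|f_n-f\|. \tag{1}$$

Here $|B|$ is volume and $\|\cdot\|$ is the $L_1$-norm. Let $\mathcal H_k$ be the class of densities which are a.e. constant on each cell of some convex partition with at most $k$ cells. Its minimax risk is

$$R(k,n)=\inf_{\hat f}\ \sup_{f\in\mathcal H_k}E\|\hat f-f\|, \tag{2}$$

where the infimum is over all estimators. Throughout, $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line.

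Chen and Zhao [6] proved that $\Delta_n\to0$ a.s. when $K_n$ consists of $o(n/\log n)$ shrinking rectangles. Lugosi and Nobel [13] allowed other shapes, under a bound on the number of ways in which the partitions can divide a finite set. For densities made of $k$ unknown rectangles the minimax rate is $\sqrt{k/n}$ up to logarithmic factors, in every fixed dimension [5, 9]. Not knowing a rectangular partition thus costs almost nothing.

General convex cells arise from trees with oblique splits and from clustering, and they approximate smooth functions to a better order than rectangles do [7]. For them the cost has remained unclear. Each cell has $O(k)$ facets, so the minimum distance method [8] gives $R(k,n)\le Ck\sqrt{\log(k+1)/n}$. This says nothing when $k\ge\sqrt n$.

Two answers are plausible. If the cells were unrelated convex bodies, each seen through $n/k$ points, the rate would be $(k/n)^{2/(d+1)}$, as in the estimation of a convex support [4]. But the cells have to fit together. Every interior facet of a cell needs a separate neighbour, and the neighbours count towards $k$. In the plane this leaves only $O(k)$ parameters, and weighted Voronoi partitions have $O(k)$ parameters in every dimension [12]. These facts point to $\sqrt{k/n}$. We show that from dimension six on, and for many cells, the first answer is correct.

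**Theorem 1.**

(a) *Let $d\ge4$, $n\ge3$ and $1\le k\le n$. There is a data-based convex partition with at most $k$ cells such that, for every density $f$ on the cube, with probability at least $1-n^{-2}$,*

$$\Delta_n\le15\inf_{g\in\mathcal H_k}\|f-g\|+C\Big[(k/n)^{2/(d+1)}+\sqrt{k/n}\,\log n\Big]. \tag{3}$$

(b) *Let $d\ge6$, $n\ge C$ and $n^{0.99}\le k\le n$. Then $R(k,n)\ge c(k/n)^{2/(d+1)}$.*

*Consequently, for $d\ge6$, $n\ge C$ and $n^{0.99}\le k\le n/(\log n)^5$,*

$$c\,(k/n)^{2/(d+1)}\le R(k,n)\le C\,(k/n)^{2/(d+1)}. \tag{4}$$

For any sequence $k=k_n\le n$, the Borel–Cantelli lemma shows that (3) holds a.s. for all large $n$.

Part (b) is the main contribution. Cutting many small caps off one convex body is a classical device [10]. What is new is that this can be done to a fixed proportion of the cells of a partition, independently, while all the other cells stay convex. Part (a) combines known tools: selection by pairwise comparisons [15, 8, 2], and chaining over convex sets as in [11].

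Some lower restriction on $k$ is necessary, because the rate for fixed $k$ is $O(n^{-1/2})$. The exponent $0.99$ has not been optimized. The densities used for (b) live on small cells, so we claim nothing for subclasses with a fixed bound on $f$. We also make no claim of computational efficiency in (a).

Section 2 contains the construction and two statistical lemmas, and Section 3 proves Theorem 1. Section 4 gives a weaker lower bound which covers $d=4,5$ and all $k$ between $\sqrt n$ and $n$.

## 2. THREE LEMMAS

A *cap* of a polytope is its intersection with a closed half-space. To *cut off* the cap is to intersect the polytope with the opposite closed half-space. The first lemma is purely geometric.

**Lemma 1.** *Let $d\ge6$, and let $L\ge C$ and $k\ge CL^{50(d+1)}$ be integers. The unit cube contains at least $k/6$ convex polytopes of a common volume $v>0$, with disjoint interiors, such that the following holds.*

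1. *Each polytope has at least $cL^{d-1}$ marked caps, which are pairwise disjoint. Each cap has volume between $cvL^{-d-1}$ and $CvL^{-d-1}$, and together they have volume at most $v/2$.*
2. *Whichever marked caps are cut off, the resulting polytopes are cells of a convex partition with at most $k$ cells.*

*Proof.* We write $\mathbb R^d=\mathbb R^5\times\mathbb R^{d-5}$. The polytopes will be tiny affine copies of one model. The caps cut from them will be absorbed by long convex neighbours, each of which serves many copies. The gaps between these neighbours need many cells, but those cells are prisms in the last $d-5$ coordinates. Their number therefore stays fixed when the construction is repeated along these coordinates.

*Step 1. A group of affine maps.* Write points of $\mathbb R^5$ as $p=(u,h)$, with $u=(x_1,x_2,y,s)$. For $\gamma\in\mathbb R^3$ put

$$T_\gamma p=\big(x_1+\gamma_1,\ x_2+\gamma_2,\ y+\gamma_3+\gamma_1x_2-\gamma_2x_1,\ s+2\gamma_2x_2+\gamma_2^2,\ h+2\gamma_1x_1+\gamma_1^2\big).$$

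These maps preserve volume, and $T_\gamma T_{\gamma'}=T_{\gamma\gamma'}$ for the Heisenberg product

$$\gamma\gamma'=(\gamma_1+\gamma_1',\ \gamma_2+\gamma_2',\ \gamma_3+\gamma_3'+\gamma_1\gamma_2'-\gamma_2\gamma_1').$$

For real $r$, the set $E_r=\{(a,ra,0):a\in\mathbb R\}$ is a subgroup. Substitution shows that the linear forms

$$\alpha_r(p)=x_2-rx_1,\qquad \beta_r(p)=s-2ry-r^2h \tag{5}$$

are invariant under $T_\gamma$ for all $\gamma\in E_r$.

*Step 2. The facets of the model.* For an integer vector $i$ of any dimension put $\tau_i(x)=2\langle i,x\rangle-|i|^2=|x|^2-|x-i|^2$.

To each $i\in\{-L,\dots,L\}^4$ attach eight *types*, one for each choice of a sign $\varepsilon=\pm1$ and a pair $(\xi,\zeta)\in\{(\pm1,0),(0,\pm1)\}$. There are $N=8(2L+1)^4$ types. Change each $\zeta$ by less than $0.01$ so that the numbers $\sigma=2i_4+\zeta/12$ are all distinct. Number the types so that $\sigma_1<\dots<\sigma_N$. Put

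$$q=100N,\qquad r_j=\varepsilon_j(1+j/q),\qquad \nu_j=\tfrac1{12}\big(\xi_j\alpha_{r_j}+\zeta_j\beta_{r_j}\big).$$

Fix $i$. With $r_j=\pm1$ and the original $\zeta_j$, the maximum of $12\nu_j(u,0)$ over the eight types at $i$ would be $\max(|x_1|+|x_2|,|s|+2|y|)$. The perturbations change this by at most $0.05|u|$. Hence

$$|u|/24\le\max_{j\text{ at }i}\nu_j(u,0)\le|u|/4. \tag{6}$$

Both $\sigma_j$ and $r_j^2$ increase strictly with $j$. Choose numbers $\lambda_j$ so that the $j$-th and $(j+1)$-th of the functions $x\mapsto\sigma_jx+\lambda_j$ agree at $(r_j^2+r_{j+1}^2)/2$. Then the $j$-th function is strictly the largest at $x=r_j^2$.

Put $\kappa_j=\lambda_j+\zeta_jr_j^2/12$, and let $H$ be a large number, to be fixed in Step 3. For a type $j$ at $i$ define the affine function

$$\ell_j(p)=(1+\kappa_j/H)\big(Hh+\tau_i(u)\big)+\nu_j(u-i,h). \tag{7}$$

Its linear part $\ell_j^0$ takes the value $H+\sigma_jx+\lambda_j+O(1/H)$ at the vector $(0,0,0,x,1)$. With $\theta_j=(0,0,0,r_j^2,1)$, it follows that for large $H$

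$$\ell_j^0(\theta_j)>\ell_{j'}^0(\theta_j)\qquad(j'\ne j). \tag{8}$$

Finally put

$$\Phi=\max_j\ell_j,\qquad P=\{h\ge0,\ \Phi\le L^2\},\qquad V_j=\{h\ge0,\ \Phi=\ell_j\}.$$

The sets $V_j$ are convex and have disjoint interiors.

*Step 3. The model and its caps.* For $t\in\mathbb R^{d-5}$ let $\psi(t)=\sum_m\psi_1(t_m)$, where $\psi_1$ interpolates $x^2$ linearly between consecutive integers. The function $\psi$ is convex, and $|t|^2\le\psi(t)\le|t|^2+d/4$. For every integer vector $l$,

$$\psi(t)-\tau_l(t)\ge|t-l|_1,\quad\text{with equality when }|t-l|_\infty\le1. \tag{9}$$

Let $W=[-L,L]^{d-5}$. The model is

$$A=\{(p,t)\in P\times W:\ \Phi(p)+\psi(t)\le L^2\}.$$

For integer vectors $i,l$ with $|i|^2+|l|^2\le L^2/4$ we mark the cap $A\cap\{G_{il}\ge0\}$, where

$$G_{il}(p,t)=Hh+\tau_i(u)+\tau_l(t)+\tfrac1{200}-L^2. \tag{10}$$

The number of marked caps is of order $L^{d-1}$.

Use the coordinate $z=Hh$ and let $H\to\infty$. The coefficients of $\ell_j$ converge to those of $z+\tau_i(u)+\nu_j(u-i,0)$. So $\Phi$ tends to $z+\varphi(u)$, where $\varphi$ is the maximum over all types of $\tau_i(u)+\nu_j(u-i,0)$. By (6),

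$$\max(0,\,2L|u|_\infty-L^2)\le\varphi(u)\le|u|^2+\tfrac1{64}.$$

The limit of $P$ is therefore bounded. The limit of $A$ lies in $\{|(u,t)|_\infty\le L,\ 0\le z\le L^2\}$ and contains $\{0\le z\le L^2-d-|u|^2-|t|^2\}$. Its volume is of order $L^{d+1}$.

On the limit of cap $(i,l)$ we have $(\varphi-\tau_i)+(\psi-\tau_l)\le1/200$. By (6) and (9), this forces $|u-i|\le0.12$ and $|t-l|_1\le0.005$. When $|u-i|\le1/4$, the types at $i$ contribute at least $|u|^2-1/16$ to the maximum $\varphi$, while every other type contributes at most $|u|^2-3/8$. The limit cap lies in $\{z>0\}$, and its thickness in $z$ is at most $1/200$. The thickness is at least $1/400$ wherever $|u-i|/4+|t-l|_1\le1/400$. Thus its volume is between $c$ and $C$.

All these sets are defined by finitely many linear inequalities with convergent coefficients, and the limits are bounded with nonempty interior. So the sets converge in Hausdorff distance and in volume. Fix $H$ so large that (8) holds, all $1+\kappa_j/H$ are positive, $P$ is bounded, $A$ and its caps satisfy assertion 1 with $v=|A|$, and

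$$\text{on cap }(i,l):\quad |t-l|_\infty<\tfrac14,\ \text{ and }\Phi(p)\text{ is attained only by types at }i. \tag{11}$$

From now on we use only those types for which $P_j=P\cap V_j$ has nonempty interior. These sets $P_j$ cover $P$.

*Step 4. Shared neighbours.* Put $M=6Nq(4L)^{d-5}$ and

$$\Gamma=\{\gamma\in\mathbb Z^3:\ |\gamma_1|\le M,\ |\gamma_2|\le M,\ |\gamma_3|\le M^2\}.$$

A *line of type $j$* is a nonempty set of the form $\Gamma\cap\gamma E_{r_j}$. The lines of one type partition $\Gamma$.

Right multiplication by the integer vector $(q,qr_j,0)$ changes the three coordinates of a point of $\Gamma$ by at most $q$, $2q$ and $3qM$. It therefore moves a proportion at most $3q/M$ of $\Gamma$ out of $\Gamma$. On each line of type $j$, the point with the largest first coordinate is moved out. Hence the number of lines of all types is at most

$$\frac{3Nq}{M}\,\#\Gamma=\frac{\#\Gamma}{2(4L)^{d-5}}. \tag{12}$$

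For $\rho>0$ let $D_\rho p=(\rho x_1,\rho x_2,\rho^2y,\rho^2s,\rho^2h)$ and $S_\gamma=T_\gamma D_\rho$. If $\gamma'=\gamma\cdot(a,r_ja,0)$, then

$$S_\gamma^{-1}S_{\gamma'}=T_{(a/\rho,\ r_ja/\rho,\ 0)}. \tag{13}$$

The *chamber* of a line $\Lambda$ of type $j$ is the polytope

$$B=\operatorname{conv}\bigcup_{\gamma\in\Lambda}S_\gamma P_j .$$

We claim that for small $\rho$

$$B\subset S_\gamma V_j\qquad\text{for every }\gamma\in\Lambda. \tag{14}$$

Indeed, for $a\neq0$ the map (13) sends $p\in P$ to $\rho^{-2}a^2\theta_j+O(\rho^{-1})$, uniformly in $p$. By (8) this point lies in $V_j$ when $\rho$ is small. Since $P_j\subset V_j$ and $V_j$ is convex, (14) follows.

We next show that for small $\rho$ the chambers have disjoint interiors. Two different lines with a common point have different types, and then (14) applies. For two lines without a common point, note that as $\rho\to0$ a chamber tends to the convex hull of the points

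$$T_\gamma0=(\gamma_1,\gamma_2,\gamma_3,\gamma_2^2,\gamma_1^2),\qquad\gamma\in\Lambda .$$

It suffices to show that the two compact hulls are disjoint.

Suppose the types differ. A point of a hull of type $j$ is the mean of $T_\gamma0$ under some distribution on the line. It satisfies

$$h-x_1^2=\operatorname{Var}\gamma_1,\qquad s-x_2^2=r_j^2\operatorname{Var}\gamma_1 .$$

The numbers $r_j^2$ are distinct, so at a common point of the hulls both variances vanish. Both distributions are then point masses, which gives a common point of the lines, a contradiction.

Suppose the types are equal, with slope $r$. After applying a map $T_\gamma^{-1}$, we may assume that the lines lie in $E_r$ and $\gamma'E_r$, where $\gamma'\notin E_r$. On the first hull $\alpha_r=y=0$. On the second, $\alpha_r$ equals the constant $\gamma_2'-r\gamma_1'$. If this constant is zero, then $y=\gamma_3'\ne0$ on the second hull. So the hulls are disjoint.

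Fix $\rho$ so small that (14) holds, the chambers have disjoint interiors, and the sets $S_\gamma P$ are pairwise disjoint. Each $S_\gamma P$ is covered by the chambers of the lines through $\gamma$. It therefore misses the interiors of all other chambers.

*Step 5. Absorbing the caps.* For $\gamma\in\Gamma$ put $A_\gamma=\{(S_\gamma p,t):(p,t)\in A\}$, and mark the images of the marked caps. Cut off an arbitrary collection of these caps, and call the resulting polytopes $A'_\gamma$.

Divide $W$ into $(4L)^{d-5}$ cubes of side $1/2$. Each such cube $Q$ has exactly one integer vertex $l$, and $\psi$ is affine on it. Let $B$ be the chamber of a line $\Lambda$ whose type $j$ is attached to $i$. For $\gamma\in\Lambda$ define affine functions on $B\times Q$ by

$$F_\gamma=\ell_j(S_\gamma^{-1}p)+\psi(t)-L^2,\qquad F_\gamma^*=(1+\kappa_j/H)\,G_{il}(S_\gamma^{-1}p,t).$$

Here (10) is used whether or not $(i,l)$ is marked. By (14), the part of $A_\gamma$ in $B\times Q$ is $\{F_\gamma\le0\}$. By (11) and (14), the only marked cap of $A_\gamma$ which can meet $B\times Q$ is cap $(i,l)$. So the part of $A'_\gamma$ in $B\times Q$ is either $\{F_\gamma\le0\}$ or $\{\max(F_\gamma,F_\gamma^*)\le0\}$.

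By (7) and (10),

$$F_\gamma-F_\gamma^*=\nu_j(S_\gamma^{-1}p)+\chi(t),$$

where the affine function $\chi$ does not depend on $\gamma$. The form $\nu_j$ is a combination of the invariants (5). By (13), *the difference $F_\gamma-F^*_\gamma$ is therefore the same function for all $\gamma\in\Lambda$.*

Split $B\times Q$ into two convex pieces according to the sign of this function. On either piece, each $A'_\gamma$ with $\gamma\in\Lambda$ is described by a single linear inequality. What remains of the piece after all the $A'_\gamma$ are removed is thus convex.

Take the closures of these remainders, and discard those with empty interior. By (12) there are at most $\#\Gamma$ of them. Together with the $A'_\gamma$, they divide the union of the sets $B\times W$ into at most $2\#\Gamma$ convex cells.

*Step 6. Filling the gaps.* We have $N\le CL^4$, $M\le CL^{d+3}$ and $\#\Gamma\le CM^4$. By the upper bound theorem [14], a 5-polytope with $m$ facets has $O(m^2)$ vertices, and one with $m$ vertices has $O(m^2)$ facets.

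Each $P_j$ has at most $N+1$ facets, and each line has at most $2M+1$ points. So a chamber has $O(MN^2)$ vertices and $O(M^2N^4)$ facets. All chambers together have at most $CM^6N^4\le CL^{6d+34}$ facets.

Take a cube in $\mathbb R^5$ containing the chambers. The hyperplanes of their facets divide it into at most $CL^{30d+170}$ convex regions, and $30d+170\le50(d+1)$ because $d\ge6$. Call a region a *gap* if it lies in no chamber. If the constant in the hypothesis on $k$ is large, then both $\#\Gamma$ and the number of gaps are at most $k/3$.

Place $\lfloor k/(3\#\Gamma)\rfloor$ translates of $W$ in a row, so that they form a box $W'$. Carry out Step 5 over each translate, with its own choice of caps. For each gap add the single cell (gap)$\,\times W'$. This divides a box in $\mathbb R^d$ into at most $2k/3+k/3=k$ convex cells. At least $k/6$ of them come from copies of $A$, and these copies have equal volume. An affine map of the box onto the unit cube completes the proof. ∎

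The next lemma is a form of Assouad's argument [1].

**Lemma 2.** *Let $G_1,\dots,G_m$ be disjoint subsets of a set $\Omega$ of positive volume, with $|G_i|\le|\Omega|/(4n)$ and $\sum|G_i|\le|\Omega|/2$. Suppose that for every $I\subset\{1,\dots,m\}$ the uniform density $f_I$ on $\Omega\setminus\bigcup_{i\in I}G_i$ belongs to $\mathcal H_k$. Then $R(k,n)\ge\sum|G_i|/(8|\Omega|)$.*

*Proof.* Choose $I$ uniformly at random. Given an estimator $\hat f$, guess that $i\in I$ when $\int_{G_i}\hat f<|G_i|/(2|\Omega|)$. A wrong guess implies $\int_{G_i}|\hat f-f_I|\ge|G_i|/(2|\Omega|)$.

If $I$ and $I'$ differ only in $i$, the two laws of the sample are at total variation distance at most $2n|G_i|/|\Omega|\le1/2$. Each guess is therefore wrong with probability at least $1/4$. Sum over $i$. ∎

**Lemma 3.** *Let $d\ge4$ and $n\ge3$. Let $w$ be a fixed measurable function with $f\le w\le\infty$. With probability at least $1-n^{-3}$, the following holds for every convex subset $B$ of the cube and every $a\in[0,\infty)$. With $m=na|B|$,*

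$$n(\mu_n-\mu)\big(B\cap\{w\le a\}\big)\le C\Big[m^{(d-1)/(d+1)}+(1+\sqrt m)\log n\Big]. \tag{15}$$

*On the same event, (15) holds with $\{w<a\}$ in place of $\{w\le a\}$.*

*Proof.* The last assertion follows by applying (15) to numbers increasing to $a$. We may assume that any $d+1$ observations are affinely independent, and that $B\cap\{w\le a\}$ contains more than $d$ of them.

Among the observations in this set, choose $d+1$ which span a simplex of largest volume. The others have barycentric coordinates at least $-1$. So they all lie in a simplex $\Sigma$, determined by the chosen points, with $|\Sigma|\le(d+2)^d|B|$. Choose also an observation in the set at which $w$ is largest, and call this value $a'$. Replacing $B$ by $B\cap\Sigma$ and $a$ by $a'$ does not decrease the left side of (15).

There are at most $n^{d+2}$ choices of indices. Condition on one such choice of observations, and put $m'=na'|\Sigma|$, so that $m'\le Cm$ in the situation above. It suffices to prove (15) with $m'$ in place of $m$, for the remaining observations and all convex $B\subset\Sigma$, with failure probability at most $n^{-d-5}$.

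Put $\alpha=(d-1)/2>1$. We use Bronshtein's theorem ([3]; see [10, Section 8.4]) in the following form. For each $j\ge0$ there is a family of at most $\exp(C2^{j\alpha})$ Borel subsets of $\Sigma$ such that every convex $B\subset\Sigma$ lies in a member $U_j$ with $|U_j\setminus B|\le2^{-j}|\Sigma|$. The constant does not depend on $\Sigma$, since all simplices are affinely equivalent.

Let $Z(U)$ be the number of remaining observations in $U\cap\{w\le a'\}$, minus its expectation. Put $U_{-1}=\emptyset$. Since $f\le a'$ on $\{w\le a'\}$, the variance of $Z(U_j)-Z(U_{j-1})$ is at most $3m'2^{-j}$. Take $x_j=C(2^{j\alpha}+\log n)$ with $C$ large. By Bernstein's inequality and a union bound, outside an event of probability $n^{-d-5}$,

$$Z(U_j)-Z(U_{j-1})\le C\big(\sqrt{m'2^{-j}x_j}+x_j\big)\qquad\text{for all }j\text{ and }B.$$

Let $J$ be the largest integer with $2^{J(1+\alpha)}\le1+m'$. Summing over $j\le J$ gives

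$$Z(B)\le Z(U_J)+m'2^{-J}\le C\Big[(1+m')^{\alpha/(1+\alpha)}+\sqrt{m'\log n}+(J+1)\log n\Big].$$

Since $\alpha/(1+\alpha)=(d-1)/(d+1)$ and $J+1\le C(1+\sqrt{m'})$, the lemma follows. ∎

## 3. PROOF OF THEOREM 1

We begin with (b). Let $\Omega$ be the union of the polytopes of Lemma 1, and let $G_1,G_2,\dots$ be the interiors of their marked caps. For a constant $C_1$ depending only on $d$,

$$|G_i|\le\frac{C_1|\Omega|}{kL^{d+1}},\qquad cL^{-2}|\Omega|\le\sum_i|G_i|\le\frac{|\Omega|}{2}.$$

Let $L$ be the least integer which exceeds the lower limit on $L$ in Lemma 1 and satisfies $L^{d+1}\ge4C_1n/k$. Then $L^{d+1}\le Cn/k\le Cn^{0.01}$. Hence $L^{50(d+1)}\le Cn^{1/2}$, and the hypothesis on $k$ in Lemma 1 holds for large $n$.

By assertion 2 of that lemma, all the densities $f_I$ belong to $\mathcal H_k$. Lemma 2 now gives

$$R(k,n)\ge cL^{-2}\ge c(k/n)^{2/(d+1)}.$$

We turn to (a). Fix a sequence $\mathcal G$ which is dense in $\mathcal H_k$. For each $g\in\mathcal G$ fix a convex partition $K(g)$ with at most $k$ cells, on each of which $g$ is constant. With probability one, no observation lies on the boundary of any of these cells. Define

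$$\Theta(g)=\sup_{g'\in\mathcal G}\Big[\mu_n\{g'>g\}-\int_{\{g'>g\}}g\Big]+\sum_{B\in K(g)}\Big|\mu_n(B)-\int_Bg\Big|.$$

Let $\hat g$ be the first member of $\mathcal G$ with $\Theta(\hat g)\le\inf\Theta+1/n$, and take $K_n=K(\hat g)$.

Write $\eta$ for the square bracket in (3). Fix a nonrandom $g^*\in\mathcal G$ for which $b=\|f-g^*\|$ is within $1/n$ of the infimum in (3). The set $D=\{f>2g^*\}$ has $\mu(D)\le2b$. Put $w=\infty$ on $D$ and $w=2g^*$ elsewhere, so that $f\le w$.

Apply Hoeffding's inequality to $D$ and to the at most $2^k$ unions of cells of $K(g^*)$. With probability at least $1-3n^{-3}\ge1-n^{-2}$, the conclusion of Lemma 3 holds together with

$$\mu_n(D)\le2b+C\eta,\qquad\sum_{B\in K(g^*)}\Big|\mu_n(B)-\int_Bg^*\Big|\le b+C\eta. \tag{16}$$

We work on this event.

Let $g\in\mathcal G$ have the value $g_B$ on the cell $B$, and let $S$ be either $\{g\ge g^*\}$ or $\{g>g^*\}$. Apart from cell boundaries, $S\setminus D$ is the union of the sets $B\cap\{w\le2g_B\}$, or of the sets $B\cap\{w<2g_B\}$. The numbers $2ng_B|B|$ add up to $2n$. Summing (15) over the cells and using concavity, we get $(\mu_n-\mu)(S\setminus D)\le C\eta$. With (16) this yields

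$$\mu_n(S)\le\int_Sg^*+\delta,\qquad\text{where }\delta=3b+C\eta. \tag{17}$$

By (16) and (17), $\Theta(g^*)\le\delta+b+C\eta$. Next apply (17) to $S=\{\hat g\ge g^*\}$ and pass to the complement. This gives

$$\mu_n\{g^*>\hat g\}-\int_{\{g^*>\hat g\}}\hat g\ \ge\ \tfrac12\|g^*-\hat g\|-\delta .$$

The second term of $\Theta(\hat g)$ equals $\|f_n-\hat g\|$. Therefore

$$\|f_n-g^*\|\le2\big(\Theta(\hat g)+\delta\big)\le2\big(\Theta(g^*)+1/n+\delta\big)\le14b+C\eta,$$

and (3) follows.

Since $\Delta_n\le2$, part (a) gives $R(k,n)\le C\eta$. If $d\ge6$ and $n/k\ge(\log n)^5$, then

$$(n/k)^{1/2-2/(d+1)}\ge(\log n)^{15/14}\ge\log n .$$

So the first term of $\eta$ dominates, and (4) is proved. ∎

## 4. LOWER DIMENSIONS AND FEWER CELLS

Lemma 1 uses five coordinates to keep the shared neighbours apart, and at least one more for repetition. If the cells need only be curved in $d-2$ directions, a much simpler construction is available.

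**Theorem 2.** *Let $d\ge4$, $n\ge C$ and $\sqrt n\le k\le n$. Then $R(k,n)\ge c(k/n)^{2/d}$.*

*Proof.* Let $m=\lfloor k/4\rfloor$, let $L\ge C$ be an integer, and define $\psi$ as before on $W=[-L,L]^{d-2}$. The rectangle $[0,m+1]\times[0,(m+1)^2]$ consists of the convex polygon $P=\{y\ge\psi_1(x)\}$ and $m+1$ convex pieces below it. For $j=1,\dots,m$ put

$$A_j=\Big\{(x,y,t)\in P\times W:\ y-\tau_j(x)\le\frac{L^2-\psi(t)}{4L^2}\Big\}.$$

By (9), $|x-j|\le1/4$ on $A_j$, so these polytopes are disjoint. When the right side of the defining inequality is positive, its square is the area of the section of $A_j$ at $t$. Thus $|A_j|$ is of order $L^{d-2}$ and does not depend on $j$.

For each integer vector $l$ with $|l|\le L/2$, mark the cap which is cut off when $\psi$ is replaced by $\max(\psi,\tau_l+1/200)$. By (9) these caps are disjoint, and each has volume of order $L^{-2}$.

Divide $W$ into cubes of side $1/2$. Split each cube along the hyperplane $\psi=\tau_l+1/200$, where $l$ is its integer vertex. Let $Q$ be one of the resulting pieces. Whichever caps are cut off, each truncated $A_j$ is described in $P\times Q$ by one linear inequality, so the rest of $P\times Q$ is convex. Add the products of $W$ with the pieces below $P$. We obtain a convex partition of a box with at most $2m+1+2(4L)^{d-2}$ cells, which we map affinely onto the cube.

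Choose $L$ so that $L^d$ is of order $n/k$, with a large constant. Since $n/k\le k$, the number of cells is at most $k$ for large $n$. Lemma 2 applies to $\Omega=\bigcup A_j$ and gives $R(k,n)\ge cL^{-2}\ge c(k/n)^{2/d}$. ∎

Theorem 2 shows that the rate $\sqrt{k/n}$ already fails in dimension five. The exact rate remains open for $d=4$ and $d=5$, and for $d\ge6$ outside the range of (4).
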